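\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\em Proof:}\ }{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\meas}{\operatorname{meas}}

\title{\LARGE\bf Exact Stability Thresholds and Lyapunov Functions for Slowly Time-Varying Systems with Measurable Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear systems driven by a bounded, measurable, slowly varying parameter. Given bounds on the growth of each frozen Lyapunov function along each frozen dynamics, and on the ratios of these functions, we determine exactly the time scales at which the bounds force uniform global asymptotic stability. At those time scales we construct an explicit strict Lyapunov function, which may be discontinuous in time. At every other time scale, a scalar linear system obeys the bounds and lacks the stability property. For periodic parameters, the worst growth rate is approached even by linear time-invariant frozen dynamics. For periodic parameters, under standard quadratic bounds on a convex parameter set, we also show that frozen decay on average guarantees stability at all sufficiently low speeds if and only if the parameter is approximately differentiable almost everywhere.
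\end{abstract}

\section{Introduction}

We consider nonlinear systems
\begin{equation}\label{sys}
\dot x=f(x,t,p(t/\alpha)),\qquad x\in\R^n,
\end{equation}
in which a bounded path $p:\R\to\R^d$ is traversed at speed $1/\alpha$. A classical way to prove that (\ref{sys}) is uniformly globally asymptotically stable (UGAS) is to use Lyapunov functions for the frozen dynamics $\dot x=f(x,t,\tau)$; see \cite{K,PA}. Mazenc and Malisoff \cite[Section 3]{MM} assume that $|p'|\le\bar p$, and that there are a $C^1$ function $V$, a continuous function $q$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, and constants $c_a,c_b,T>0$ such that
\begin{itemize}
\item[$A_1$] $\alpha_1(|x|)\le V(x,t,\tau)\le\alpha_2(|x|)$,
\item[$A_2$] $V_t(x,t,\tau)+V_x(x,t,\tau)f(x,t,\tau)\le-q(\tau)V(x,t,\tau)$,
\item[$A_3$] $|V_\tau(x,t,\tau)|\le c_aV(x,t,\tau)$, and
\item[$A_4$] $\int_{t-T}^tq(p(s))\,ds\ge c_b$
\end{itemize}
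for all $x$, all $t\ge0$, and all $\tau$ in the range of $p$. They prove UGAS, with an explicit Lyapunov function, for $\alpha>2Tc_a\bar p/c_b$.

Later work replaced the bound on $p'$ by a bound on total variation, for linear \cite{GLLB} and nonlinear \cite{GLB} systems. This unifies slow variation with average dwell time switching \cite{HM}. Liu \cite{L} allowed unstable frozen dynamics and perturbations in the linear case, and Liberzon and Shim \cite{LS} combined total variation with averaging of a fast input. Zhou \cite{Z} gave general criteria for Lyapunov functions with indefinite derivatives. For linear systems, conditions on the increments of the coefficients are also classical \cite{C,S}. All of these are sufficient conditions. The converse theorem of Della Rossa and Tanwani \cite{DT} answers a different question: it produces multiple Lyapunov functions from a trajectory bound that holds for all switching signals.

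We replace the sufficient condition of \cite{MM} by a necessary and sufficient one, under weaker hypotheses. Our contributions are as follows.
\begin{itemize}
\item[(i)] We allow every bounded measurable $p$, and we replace $A_3$ by an arbitrary concave modulus, which may express no more than that the frozen Lyapunov functions are comparable. We find the exact threshold $\alpha_*$ above which all systems obeying the given bounds are UGAS. The criterion can use bounds on $V(\cdot,\cdot,\sigma)$ along $f(\cdot,\cdot,\tau)$ for $\sigma\ne\tau$. It can then hold when $p$ has infinite variation on every interval, and it can improve on the total variation criterion even when $p$ is a sinusoid.
\item[(ii)] For periodic $p$, we show that one system realizes the threshold for all $\alpha$ at once, and that restricting to linear time-invariant frozen dynamics and quadratic $V$ does not lower the worst growth rate.
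\item[(iii)] For periodic $p$, we identify the regularity that the method needs. Under standard quadratic bounds on a convex parameter set, it is approximate differentiability almost everywhere. Continuity is unnecessary, and H\"older continuity of every order below one is insufficient.
\end{itemize}

Section \ref{defs} introduces the assumptions and the threshold. The main theorem is stated in Section \ref{mains} and proved in Section \ref{mainp}. Sections \ref{per} and \ref{rough} establish (ii) and (iii). Section \ref{ex} gives examples, Section \ref{iss} treats inputs, and Section \ref{concl} concludes.

\section{Definitions, Assumptions, and Lemmas}\label{defs}

We use the usual classes $\mathcal K_\infty$ and $\mathcal{KL}$ \cite{K}. Throughout, $P\subset\R^d$ is compact and $p:\R\to P$ is Borel measurable. The function $f$ is locally Lipschitz with $f(0,t,\tau)=0$ for $\tau\in P$. Solutions are taken in the sense of Carath\'eodory and, as in \cite{MM}, systems are assumed forward complete. The system is {\em UGAS} if there is $\beta\in\mathcal{KL}$ such that all solutions satisfy $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for $t\ge t_0\ge0$.

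By {\em rates} we mean a pair $(\ell,\omega)$, where $\ell:P\times P\to\R\cup\{+\infty\}$ is lower semicontinuous, and $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\omega(0)=0<\omega(1)$. We allow $\omega$ to jump at $0$. Fix $m\ge0$ with $\ell\ge-m$, and set
\[
\rho(\sigma,\tau)=\omega(|\sigma-\tau|),\qquad D=\omega(\operatorname{diam}P).
\]
Then $\rho$ is a metric, and on $P$ it dominates a positive multiple of the Euclidean metric.

\begin{assumption}\label{as}
There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a $C^1$ function $V$ such that
\begin{itemize}
\item[$B_1$] $\alpha_1(|x|)\le V(x,t,\sigma)\le\alpha_2(|x|)$,
\item[$B_2$] $V_t(x,t,\sigma)+V_x(x,t,\sigma)f(x,t,\tau)\le\ell(\sigma,\tau)V(x,t,\sigma)$, and
\item[$B_3$] $V(x,t,\sigma)\le e^{\rho(\sigma,\tau)}V(x,t,\tau)$
\end{itemize}
for all $x\in\R^n$, $t\ge0$, and $\sigma,\tau\in P$. Condition $B_2$ is void where $\ell=+\infty$.
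\end{assumption}

For continuous $q$ and $0<L\le\infty$, define
\[
\ell_L(\tau,\tau)=-q(\tau),\qquad \ell_L(\sigma,\tau)=L-q(\tau)\quad(\sigma\ne\tau).
\]
Then $A_2$ is exactly $B_2$ with $\ell=\ell_\infty$. On a convex $P$, condition $A_3$ gives $B_3$ with $\omega(s)=c_as$; the setting of \cite{MM} is treated without convexity in Corollary \ref{old}. If $\alpha_2\le e^c\alpha_1$ for some $c>0$, then $B_1$ alone gives $B_3$ with $\omega(s)=c$ for $s>0$.

For $r:[s,t]\to P$, let $\Var(r;s,t)$ be the supremum of $\sum_i\rho(r(t_i),r(t_{i+1}))$ over all partitions of $[s,t]$. We write $\TV$ for the Euclidean total variation. The {\em cost} of $r$ and the minimal cost are
\[
C_\alpha(r;s,t)=\int_s^t\ell(r(u),p(u))\,du+\frac1\alpha\Var(r;s,t),\qquad
J_\alpha(s,t)=\inf_rC_\alpha(r;s,t),
\]
where the cost is $+\infty$ if the variation is infinite. Costs are additive over adjacent intervals and are at least $-m(t-s)$. Restricting and concatenating paths gives
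\begin{equation}\label{add}
J_\alpha(s,u)+J_\alpha(u,t)\le J_\alpha(s,t)\le J_\alpha(s,u)+J_\alpha(u,t)+D/\alpha
\end{equation}
for $s\le u\le t$. Set
\[
\bar J_\alpha(H)=\limsup_{s\to\infty}J_\alpha(s,s+H),\qquad
\Lambda(\alpha)=\lim_{H\to\infty}\frac{\bar J_\alpha(H)}{H}.
\]
Our replacement for $A_4$ is the following condition on $\alpha$.
\begin{itemize}
\item[$B_4$] There are $S\ge0$, $H>0$, $\lambda>0$, and $r:[S,\infty)\to P$ such that $C_\alpha(r;s,s+H)\le-\lambda H$ for all $s\ge S$.
\end{itemize}

\begin{lemma}\label{basic}
\begin{itemize}
\item[(A)] The limit $\Lambda(\alpha)$ exists in $[-m,+\infty]$ and equals $\inf_{H>0}(\bar J_\alpha(H)+D/\alpha)/H$.
\item[(B)] $\Lambda$ is nonincreasing, and there is $\alpha_*\in[0,\infty]$ such that $\Lambda(\alpha)<0$ if and only if $\alpha>\alpha_*$.
\item[(C)] If $T$ is any period of $p$, then $J_\alpha(0,T)\le T\Lambda(\alpha)\le J_\alpha(0,T)+D/\alpha$.
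\item[(D)] $B_4$ holds if and only if $\Lambda(\alpha)<0$. One can then take $S=0$ if $p$ is periodic or $\ell$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{add}), the quantity $J_\alpha(s,t)+m(t-s)\ge0$ increases with the interval $[s,t]$, and $\bar J_\alpha(H)+mH+D/\alpha$ is nondecreasing and subadditive in $H$. The latter function is therefore identically infinite or locally bounded, and Fekete's lemma gives (A).

For $\alpha'<\alpha$, comparing the costs of each path gives
\[
\Lambda(\alpha)+m\le\Lambda(\alpha')+m\le(\alpha/\alpha')(\Lambda(\alpha)+m),
\]
which implies (B). An interval of length $NT$ contains $N-1$ consecutive intervals $[jT,(j+1)T]$ and is covered by $N+1$ of them. Applying (\ref{add}) and letting $N\to\infty$ gives (C).

Condition $B_4$ gives $\bar J_\alpha(NH)\le-\lambda NH$, so $\Lambda(\alpha)\le-\lambda$. Conversely, if $\Lambda(\alpha)<0$, there are $H_0,\varepsilon>0$ and $S\ge0$ such that $J_\alpha(s,s+H_0)+D/\alpha<-\varepsilon$ for $s\ge S$. Concatenate almost minimizing paths on the blocks $[S+jH_0,S+(j+1)H_0]$. Each block costs at most $-\varepsilon$, including the jump at its right end, so each subinterval of a block costs at most $mH_0$. An interval of length $NH_0$ thus costs at most $2mH_0-(N-1)\varepsilon$, which is negative for large $N$. To get $S=0$, translate $r$ by a large period in the periodic case. If $\ell$ is bounded, extend $r$ by a constant and increase $N$.
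\end{proof}

Replacing $(p,\alpha)$ by $(p(\cdot/\alpha),1)$ changes neither (\ref{sys}) nor the value of $\Lambda$. We use this to normalize $\alpha=1$ in several proofs.

\section{Statement of Main Result and Remarks}\label{mains}

\begin{theorem}\label{main}
Fix a Borel path $p:\R\to P$, rates $(\ell,\omega)$, and $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[(i)] Every system (\ref{sys}) that satisfies Assumption \ref{as} with these rates is UGAS.
\item[(ii)] Every scalar linear system (\ref{sys}) that satisfies Assumption \ref{as} with these rates is UGAS.
\item[(iii)] $\alpha>\alpha_*$.
\item[(iv)] Condition $B_4$ holds.
\end{itemize}
When Assumption \ref{as} and $B_4$ hold, the function
\begin{equation}\label{lf}
V^\sharp_\alpha(x,t)=\exp\left(\frac\alpha H\int_{t/\alpha}^{t/\alpha+H}C_\alpha(r;t/\alpha,s)\,ds\right)V(x,t,r(t/\alpha))
\end{equation}
is a strict Lyapunov function for $t\ge\alpha S$, in the sense that
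\begin{gather}
e^{-\alpha mH}\alpha_1(|x|)\le V^\sharp_\alpha(x,t)\le e^{\alpha mH}\alpha_2(|x|),\label{l1}\\
V^\sharp_\alpha(x(t),t)\le e^{-\lambda(t-t_0)}V^\sharp_\alpha(x(t_0),t_0)\label{l2}
\end{gather}
along all solutions, for $t\ge t_0\ge\alpha S$.
\end{theorem}

The function (\ref{lf}) is $C^1$ in $x$, but it can jump in $t$ where $r$ jumps. In the setting of \cite{MM} no minimization is needed.

\begin{corollary}\label{old}
Let $p$ be bounded and $\bar p$-Lipschitz, and let $P$ be the closure of its range. For $\ell=\ell_\infty$ and $\omega(s)=c_as$,
\begin{equation}\label{diag}
\Lambda(\alpha)=\lim_{H\to\infty}\limsup_{s\to\infty}\frac1H\int_s^{s+H}\left[\frac{c_a}{\alpha}|p'(u)|-q(p(u))\right]du.
\end{equation}
All systems satisfying $A_1$--$A_3$ are UGAS if and only if $\alpha>\alpha_*$. In that case (\ref{lf})--(\ref{l2}) hold with $r=p$ and $S=0$, and $V_\alpha^\sharp$ is $C^1$ if $p$ is. Under $A_4$ we have $\alpha_*\le Tc_a\bar p/c_b$, and if $p$ also has period $T_0$, then
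\begin{equation}\label{closed}
\alpha_*=c_a\,\frac{\int_0^{T_0}|p'(u)|\,du}{\int_0^{T_0}q(p(u))\,du}.
\end{equation}
\end{corollary}

\begin{remark}\rm
With $r=p$, condition $B_4$ is a total variation criterion of the kind used in \cite{GLB,GLLB}, and the sufficiency part of Corollary \ref{old} is essentially contained in \cite[Theorem 1]{Z}. The choice $r\ne p$ is related to the splitting into nominal dynamics and perturbation in \cite{L,S}, and to the mismatch rates used for asynchronous switching \cite{ZG}. The exponential factor in (\ref{lf}) adapts that of \cite{MM}. What is new is that optimizing over $r$ yields a complete criterion, for all rates and all measurable $p$: no argument based on $B_1$--$B_3$ alone can prove UGAS for any further value of $\alpha$.
\end{remark}

\begin{remark}\rm
Exactness refers to the class of systems with given rates. A particular system may be UGAS for some $\alpha\le\alpha_*$. Also, \cite{MM} has the standing assumption $|f|\le\alpha_f(|x|)$ for some $\alpha_f\in\mathcal K_\infty$, which we do not impose. Our scalar counterexamples satisfy it when $\ell$ is bounded, but need not otherwise. For periodic $p$ and every $\alpha$ below (\ref{closed}), Theorem \ref{periodic}(b) gives an exponentially unstable system that meets all the assumptions of \cite{MM} other than the lower bound on $\alpha$.
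\end{remark}

\section{Proof of Theorem \ref{main}}\label{mainp}

Clearly (i) implies (ii), and (iii) is equivalent to (iv) by Lemma \ref{basic}. We show that (iv) implies (i), and then that (ii) implies (iii).

\subsection{Sufficiency}

\begin{lemma}\label{traj}
Under Assumption \ref{as}, every solution on $[t_0,t_1]$ and every path $r$ of finite cost satisfy
\[
V(x(t_1),t_1,r(t_1/\alpha))\le e^{\alpha C_\alpha(r;\,t_0/\alpha,\,t_1/\alpha)}\,V(x(t_0),t_0,r(t_0/\alpha)).
\]
\end{lemma}

\begin{proof}
Take $\alpha=1$. By uniqueness we may assume that $x$ never vanishes. For fixed $\sigma$, the function $\ln V(x(t),t,\sigma)$ is absolutely continuous, with derivative
\[
z(t,\sigma)=\frac{V_t(x(t),t,\sigma)+V_x(x(t),t,\sigma)f(x(t),t,p(t))}{V(x(t),t,\sigma)}\le\ell(\sigma,p(t)).
\]
The function $z$ is bounded on $[t_0,t_1]\times P$ and continuous in $\sigma$. Given a partition $\pi=\{u_i\}$, let $r_\pi=r(u_i)$ on $[u_i,u_{i+1})$. Integrating on each piece and using $B_3$ at the partition points gives
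\[
\ln\frac{V(x(t_1),t_1,r(t_1))}{V(x(t_0),t_0,r(t_0))}\le\int_{t_0}^{t_1}z(t,r_\pi(t))\,dt+\Var(r;t_0,t_1).
\]
Since $\TV(r)<\infty$, we have $r_\pi\to r$ off a countable set as the mesh tends to $0$. By dominated convergence the integral tends to $\int z(t,r(t))\,dt\le\int\ell(r(t),p(t))\,dt$.
\end{proof}

Assume $B_4$. For $S\le s\le u\le s+H$,
\[
-mH\le C_\alpha(r;s,u)=C_\alpha(r;s,s+H)-C_\alpha(r;u,s+H)\le mH,
\]
which gives (\ref{l1}). Put $G(s)=C_\alpha(r;S,s)$ and $\bar G(s)=H^{-1}\int_s^{s+H}G(u)\,du$. Then
\[
V_\alpha^\sharp(x,t)=e^{\alpha\bar G(t/\alpha)}\left[e^{-\alpha G(t/\alpha)}V(x,t,r(t/\alpha))\right].
\]
The bracket is nonincreasing along solutions by Lemma \ref{traj}. The function $\bar G$ is locally Lipschitz, with $\bar G'(s)=C_\alpha(r;s,s+H)/H\le-\lambda$ almost everywhere. This proves (\ref{l2}).

Forward completeness and continuous dependence give $\gamma\in\mathcal K_\infty$ such that $|x(t)|\le\gamma(|x(t_0)|)$ for $0\le t_0\le t\le\alpha S$. Hence, for all $t\ge t_0\ge0$,
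\[
\alpha_1(|x(t)|)\le e^{2\alpha mH+\lambda\alpha S}\,e^{-\lambda(t-t_0)}\,\alpha_2(\gamma(|x(t_0)|)),
\]
so (\ref{sys}) is UGAS.

\subsection{Necessity}

A {\em test pair} $(\psi,a)$ consists of a $C^\infty$ function $\psi$ and a locally Lipschitz function $a$, both from $\R\times\R^d$ to $\R$, such that $|\psi|\le D+1$ on $\R\times P$ and, for all $t$,
\begin{align}
|\psi(t,\sigma)-\psi(t,\tau)|&\le\rho(\sigma,\tau)&&(\sigma,\tau\in\R^d),\label{t1}\\
\psi_t(t,\sigma)+a(t,\tau)&\le\ell(\sigma,\tau)&&(\sigma,\tau\in P).\label{t2}
\end{align}
For each test pair, Assumption \ref{as} is satisfied by
\begin{equation}\label{scalar}
f(x,t,\tau)=\tfrac12a(t,\tau)x,\qquad V(x,t,\sigma)=e^{\psi(t,\sigma)}x^2,\qquad x\in\R.
\end{equation}
If $\omega(s)=c_as$, then $A_3$ holds too. We call the pair {\em supported} in a compact interval $I$ if $\psi=0$ and $a=-m$ for $t\notin I$. Pairs supported in a locally finite family of disjoint intervals can be glued into one test pair.

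The next lemma converts a lower bound on the cost of all paths into a system that grows. It is modeled on the duality between minimal action and smooth subsolutions of Hamilton--Jacobi equations \cite{CIPP}.

\begin{lemma}\label{dual}
Let $s<t$, and let $\kappa<J_1(s,t)$ be real. There is a test pair supported in $[s-3,t+3]$, with $a$ globally Lipschitz, such that
\[
\int_{s-3}^{t+3}a(u,p(u))\,du>\kappa-6m-2D.
\]
If $\ell$ is bounded, then $|a|$ is bounded on $\R\times P$ by a constant that depends only on $\sup\ell$, $m$, and $D$.
\end{lemma}

\begin{proof}
{\em Step 1: Lipschitz rates.} For integers $k\ge1$, let $\omega_k(v)=\min\{\omega(v),kv\}$ and
\[
\ell^k(\sigma,\tau)=\min\Big\{k,\ \inf_{\sigma',\tau'\in P}\big[\ell(\sigma',\tau')+k|\sigma-\sigma'|+k|\tau-\tau'|\big]\Big\}.
\]
The function $\ell^k\ge-m$ is $k$-Lipschitz in each variable on $\R^d$. Moreover $\omega_k\uparrow\omega$, and $\ell^k\uparrow\ell$ on $P\times P$ by lower semicontinuity. Let $\rho_k$, $C^k$, and $J^k$ be the corresponding metric, cost, and minimal cost on $[s,t]$, for $\alpha=1$.

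We claim that $J^k>\kappa$ for some $k$. Otherwise there are paths $r_k$ with $C^k(r_k;s,t)\le\kappa+1/k$. Their $\rho_1$-variations, and hence their Euclidean variations, are uniformly bounded. By Helly's selection theorem, a subsequence converges pointwise to some $r:[s,t]\to P$. For fixed $j$, the cost $C^j$ is lower semicontinuous under pointwise convergence, and $C^j\le C^k$ for $k\ge j$. Thus $C^j(r;s,t)\le\kappa$. Letting $j\to\infty$, by monotone convergence in the integral and an exchange of suprema in the variation, gives $J_1(s,t)\le\kappa$. This is a contradiction. Fix $k$ with $J^k>\kappa$, and let $M=\max_{P\times P}|\ell^k|$.

{\em Step 2: The value function.} For $u\in[s,t]$ and $\sigma\in\R^d$, set
\[
w(u,\sigma)=\inf_{r:[s,u]\to P}\big\{C^k(r;s,u)+\rho_k(r(u),\sigma)\big\}.
\]
The triangle inequality gives $|w(u,\sigma)-w(u,\tau)|\le\rho_k(\sigma,\tau)$. Let $u<v$. Extending a path by its final value gives $w(v,\sigma)\le w(u,\sigma)+M(v-u)$. Restricting a path and using the triangle inequality gives $w(v,\sigma)\ge w(u,\sigma)-M(v-u)$. For $\sigma\in P$, extending a path by the value $\sigma$ on $(u,v]$ gives
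\begin{equation}\label{dp}
w(v,\sigma)-w(u,\sigma)\le\int_u^v\ell^k(\sigma,p(y))\,dy.
\end{equation}

Fix $\sigma_0\in P$. Then $w(s,\sigma_0)=0$ and $w(t,\sigma_0)\ge J^k>\kappa$. Define $\psi^0$ and $b$ as follows.
\begin{itemize}
\item For $u\in[s,t]$, let $\psi^0(u,\sigma)=w(u,\sigma)-w(u,\sigma_0)$ and $b(u)=w_u(u,\sigma_0)$.
\item For $u\notin(s-1,t+1)$, let $\psi^0=0$ and $b=-m$.
\item On the two remaining unit intervals, interpolate $\psi^0$ affinely in $u$, and let $b=-m-D$.
\end{itemize}
Then $\psi^0$ is continuous and satisfies (\ref{t1}). For each $\sigma\in P$ we have $|\psi^0|\le D$, $|\psi^0_u|\le2M+D$ almost everywhere, and, by (\ref{dp}),
\begin{equation}\label{sub}
\psi^0_u(u,\sigma)+b(u)\le\ell^k(\sigma,p(u))\quad\text{for almost every }u\in\R.
\end{equation}
Also, $\int_{s-2}^{t+2}b(u)\,du>\kappa-4m-2D$.

{\em Step 3: Smoothing.} Let $0<\delta<1$, and let $\eta_\delta$ be a smooth probability density supported in $[-\delta,\delta]$. Let $\psi^1$ be the convolution of $\psi^0$ with $\eta_\delta$ in $u$. By (\ref{sub}), for all $u$ and all $\sigma\in P$,
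\[
\psi^1_u(u,\sigma)+(\eta_\delta*b)(u)\le\ell^k(\sigma,p(u))+e_\delta(u),
\]
where $e_\delta(u)=k\int\eta_\delta(y)|p(u-y)-p(u)|\,dy$. The functions $\psi^1$ and $\psi^1_u=\eta_\delta'*\psi^0$ are jointly continuous and vanish for $u\notin[s-2,t+2]$. Convolution in $\sigma$ with a sufficiently concentrated smooth probability density therefore gives a $C^\infty$ function $\psi$ with $|\psi-\psi^1|\le\delta$ and $|\psi_u-\psi^1_u|\le\delta$ on $\R\times P$. Both convolutions preserve (\ref{t1}), because $\rho$ is translation invariant.

Choose a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[s-2,t+2]$ and is supported in $(s-3,t+3)$. Set
\[
\hat a(u,\tau)=\min_{\sigma\in P}\big[\ell^k(\sigma,\tau)-\psi_u(u,\sigma)\big],\qquad a=\zeta\hat a-(1-\zeta)m.
\]
Then $a$ is globally Lipschitz. Outside $[s-2,t+2]$ we have $\psi=0$ and hence $-m\le a\le\hat a$. So $a\le\hat a$ everywhere, and (\ref{t2}) holds. On $[s-2,t+2]$,
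\[
a(u,p(u))\ge(\eta_\delta*b)(u)-e_\delta(u)-\delta.
\]
The right side tends to $b$ in $L^1$ as $\delta\to0$, by continuity of translations. This gives the integral bound for small $\delta$. Finally, $|a|\le3M+D+m+1$ on $\R\times P$, and $M\le\max\{m,\sup\ell\}$.
\end{proof}

Suppose now that (iii) fails, and normalize $\alpha=1$. By Lemma \ref{basic}(A), $\bar J_1(j)\ge-D$ for every integer $j\ge1$. We can therefore choose $s_j$ successively so that $J_1(s_j,s_j+j)>-D-1$ and the intervals $I_j=[s_j-3,s_j+j+3]\subset[0,\infty)$ are disjoint. Apply Lemma \ref{dual} for each $j$ and glue the pairs. We obtain
\[
\int_{I_j}a(u,p(u))\,du>-\Gamma\quad\text{for all }j,\qquad\text{where }\Gamma=3D+6m+1.
\]
For the system given by (\ref{scalar}), the solution that equals $1$ at the left end of $I_j$ exceeds $e^{-\Gamma/2}$ at the right end. The lengths of the $I_j$ are unbounded, so the system is not UGAS and (ii) fails. This proves Theorem \ref{main}.

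\subsection{Proof of Corollary \ref{old}}

For $\ell=\ell_\infty$, a path of finite cost equals $p$ almost everywhere. Since $p$ is continuous, the variation of such a path is at least that of $p$. Hence $J_\alpha(s,t)=C_\alpha(p;s,t)$, which gives (\ref{diag}). Under $A_4$ we get $\Lambda(\alpha)\le c_a\bar p/\alpha-c_b/T$, and the statements about the value of $\alpha_*$ follow.

If $\alpha\le\alpha_*$, the system just constructed satisfies $A_1$--$A_3$ and is not UGAS. If $\alpha>\alpha_*$, then $B_4$ holds with $r=p$, $S=0$, and $H$ large, because the integrand in (\ref{diag}) is bounded. The sufficiency proof used $B_3$ only in Lemma \ref{traj}. For $r=p$, the inequality of that lemma follows directly from the chain rule and $A_2$--$A_3$, so no convexity is needed. Finally, $G$ is $C^1$ when $p$ is.

\section{Extremal Systems for Periodic Parameters}\label{per}

The preceding counterexample depends on $\alpha$, and its frozen dynamics depend on $t$. For periodic $p$, the two parts of the next theorem address these features in turn.

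\begin{theorem}\label{periodic}
Let $p$ be periodic, and fix rates $(\ell,\omega)$.
\begin{itemize}
\item[(a)] There is one test pair whose system (\ref{sys}), (\ref{scalar}) is UGAS exactly when $\alpha>\alpha_*$. If $\ell$ is bounded, then $a$ can be taken bounded on $\R\times P$.
\item[(b)] For each $\alpha>0$ and each real $\nu<\Lambda(\alpha)$, there are a dimension $n$, a Lipschitz matrix function $A$, and a smooth positive diagonal matrix function $Q$ such that $f=A(\tau)x$ and $V=x^\top Q(\sigma)x$ satisfy Assumption \ref{as}, and (\ref{sys}) has a solution with
\[
\limsup_{t\to\infty}\ t^{-1}\ln|x(t)|^2\ge\nu.
\]
If $\omega(s)=c_as$, then $A_3$ holds as well.
\end{itemize}
\end{theorem}

By Lemmas \ref{basic}(C) and \ref{traj}, no system of the form in (b) has a growth rate above $\Lambda(\alpha)$. Thus $\Lambda(\alpha)$ is the supremum of these growth rates.
\medskip

\begin{proof}
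(a) Let $T$ be a period. For each integer $j\ge1$, the set $E_j=[1/j,j]\cap(0,\alpha_*]$ is compact. Given $\alpha_0\in E_j$, choose a multiple $H\ge j$ of $\alpha_0T$. Since $\Lambda(\alpha_0)\ge0$, Lemmas \ref{basic}(C) and \ref{dual}, applied to $p(\cdot/\alpha_0)$, give a test pair supported in $[-3,H+3]$ such that
\begin{equation}\label{phase}
\int_{-3}^{H+3}a(u,p(u/\alpha+\theta))\,du>-\Gamma
\end{equation}
at $(\alpha,\theta)=(\alpha_0,0)$. The function $a$ is Lipschitz, and translations and dilations act continuously on $L^1_{\rm loc}$. So there is $\varepsilon>0$ such that (\ref{phase}) holds whenever $|\alpha-\alpha_0|<\varepsilon$ and $|\theta|<\varepsilon$.

Fix an integer $N>T/\varepsilon$. For any $R,\alpha>0$, Dirichlet's approximation theorem gives $i\in\{1,\dots,N\}$ such that $iR/\alpha$ is within $\varepsilon$ of $T\mathbb Z$. Consider the translates of the pair by $R,2R,\dots,NR$. Whenever $|\alpha-\alpha_0|<\varepsilon$, one of them satisfies $\int a(u,p(u/\alpha))\,du>-\Gamma$ over its supporting interval.

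Cover each $E_j$ by finitely many intervals $(\alpha_0-\varepsilon,\alpha_0+\varepsilon)$. This gives at most countably many finite groups of translates. Choose their values of $R$ successively so that all supports are disjoint and lie in $[0,\infty)$, and glue. (If $\alpha_*=0$, the result is the pair $(0,-m)$.) Each $\alpha\le\alpha_*$ belongs to $E_j$ for all large $j$, so for this $\alpha$ there are arbitrarily long intervals on which the integral exceeds $-\Gamma$. Hence UGAS fails. For $\alpha>\alpha_*$ it holds by Theorem \ref{main}. The bound on $a$ comes from Lemma \ref{dual}.

(b) Take $\alpha=1$, a period $T>3$, and $\varepsilon>0$ with $\nu+3\varepsilon<\Lambda(1)$. For large multiples $H$ of $T$, (\ref{add}) and Lemma \ref{basic}(C) give
\[
J_1(3,H-3)\ge(H-2T)\Lambda(1)-D-2mT.
\]
So for one such $H$, Lemma \ref{dual} gives a test pair supported in $[0,H]$ with
\[
\int_0^Ha(u,p(u))\,du\ge(\nu+2\varepsilon)H.
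\]
Extend the pair $H$-periodically in time, and let $L_a$ be a Lipschitz constant for $a$.

We now replace explicit time dependence by transport around a cycle. Let $n=N^2$ and $h=H/n$, with $N$ a large integer. With indices modulo $n$, define the frozen dynamics and $V$ by
\begin{equation}\label{cycle}
\dot x_j=\frac{x_{j-1}-x_j}{h}+\frac{a(jh,\tau)-\varepsilon}{2}\,x_j,\qquad
V(x,\sigma)=\sum_je^{\psi_j}x_j^2,
\end{equation}
where $\psi_j=\psi(jh,\sigma)$. Conditions $B_1$ and $B_3$, and $A_3$ when $\omega(s)=c_as$, follow from the properties of $\psi$. Since $2x_j(x_{j-1}-x_j)\le x_{j-1}^2-x_j^2$,
\[
V_x(x,\sigma)A(\tau)x\le\sum_je^{\psi_j}x_j^2\left[\frac{e^{\psi_{j+1}-\psi_j}-1}{h}+a(jh,\tau)-\varepsilon\right].
\]
The fraction equals $\psi_t(jh,\sigma)+O(h)$, uniformly in $j$ and $\sigma\in P$. Hence (\ref{t2}) gives $B_2$ for large $N$.

Let $Z$ be a Poisson process of rate $1/h$ with $Z(0)=0$. By the Feynman--Kac formula for finite Markov chains, the solution of (\ref{cycle}) with $\tau=p(t)$, $x_0(0)=1$, and all other components initially zero is
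\[
x_j(t)=\mathbb E\left[\mathbf 1_{\{Z(t)\equiv j\ (\mathrm{mod}\ n)\}}\exp\left(\frac12\int_0^t\big[a(hZ(u),p(u))-\varepsilon\big]du\right)\right].
\]
Put $t_1=NH$, so that $Z(t_1)$ has mean $N^3$. By Stirling's bound, the event $Z(t_1)=N^3$ has probability at least $1/(eN^{3/2})$, and on this event $Z(t_1)\equiv0$ modulo $n$. Conditionally on it, $Z(u)$ is binomial with parameters $N^3$ and $u/t_1$. The conditional mean of $|hZ(u)-u|$ is therefore at most $hN^{3/2}/2=H/(2\sqrt N)$. Restricting the expectation to this event and applying Jensen's inequality gives
\[
\frac{2\ln x_0(t_1)}{t_1}\ge\nu+\varepsilon-\frac{L_aH}{2\sqrt N}-\frac{2+3\ln N}{NH}\ge\nu
\]
for large $N$. The transition matrix over $[0,t_1]$ has nonnegative entries, and $t_1$ is a period of $p$. Hence $x_0(it_1)\ge e^{\nu it_1/2}$ for all integers $i\ge1$.
\end{proof}

\section{The Regularity Required of the Parameter}\label{rough}

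In this section $p$ has period $T$, $q$ is continuous, and $\bar q=T^{-1}\int_0^Tq(p(u))\,du$. Set $\Lambda(\infty)=\lim_{\alpha\to\infty}\Lambda(\alpha)$. Since $\alpha_*$ is finite exactly when $\Lambda(\infty)<0$, this limit decides whether slowing down guarantees stability.

The path $p$ is {\em approximately differentiable} at $s$ if its difference quotients at $s$ have a finite limit along a measurable set of density one at $s$. We use the following classical fact \cite[3.1.4 and 3.1.8]{F}; see also \cite{W}. The points where a measurable function is approximately differentiable form a measurable set, and this set is a countable union of measurable sets on each of which the function is Lipschitz.

Let $\mathcal N$ be the set of $s\in[0,T]$ where $p$ is not approximately differentiable. Let $\mathcal N_0$ be the set of $s\in[0,T]$ for which $\{u:p(u)=p(s)\}$ has measure zero.

\begin{theorem}\label{limit}
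For every Borel $T$-periodic $p:\R\to P$, the following hold.
\begin{itemize}
\item[(a)] Let $\ell=\ell_\infty$ and $\omega(s)=c_as$. Then $\Lambda(\infty)=-\bar q$ if $p$ agrees almost everywhere on $[0,T]$ with a $P$-valued function of bounded variation, and $\Lambda(\infty)=+\infty$ otherwise.
\item[(b)] Let $\ell=\ell_L$ with $L<\infty$, and $\omega(s)=c_as$. Then
\[
\Lambda(\infty)=-\bar q+L\meas(\mathcal N)/T.
\]
\item[(c)] Let $\ell=\ell_L$ with $L<\infty$, and let $\omega$ be constant on $(0,\infty)$. Then
\[
\Lambda(\infty)=-\bar q+L\meas(\mathcal N_0)/T.
\]
\item[(d)] Let $\ell$ be finite and continuous with $\ell(\tau,\tau)=-q(\tau)$. Then $\Lambda(\infty)=-\bar q$ for every $\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Letting $\alpha\to\infty$ in Lemma \ref{basic}(C) and exchanging two infima gives
\begin{equation}\label{inf}
T\Lambda(\infty)=\inf\left\{\int_0^T\ell(r(u),p(u))\,du:\ \Var(r;0,T)<\infty\right\}.
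\end{equation}
This proves (a). It also proves (b) and (c) once we compute the infimum of $\meas\{r\ne p\}$ over the same paths.

For a nonempty compact $K\subset[0,T]$, let $r_K(u)=p(\max(K\cap[0,u]))$ for $u\ge\min K$, and $r_K(u)=p(\min K)$ for smaller $u$. This path takes values in $P$ and equals $p$ on $K$. If $p$ is $j$-Lipschitz on $K$, then $\TV(r_K)\le jT$.

(b) A path $r$ of bounded variation is differentiable almost everywhere. By the Lebesgue density theorem, $p$ is then approximately differentiable at almost every point of $\{r=p\}$. Thus $\meas\{r\ne p\}\ge\meas(\mathcal N)$. Conversely, partition $[0,T]\setminus\mathcal N$ into countably many measurable sets on which $p$ is Lipschitz. Given $\varepsilon>0$, choose compact subsets of finitely many of them whose union $K$ has measure at least $T-\meas(\mathcal N)-\varepsilon$. These compact sets are at positive distance from each other and $p$ is bounded, so $p$ is Lipschitz on $K$. Then $r_K$, or any constant path if $K$ is empty, has finite variation and differs from $p$ on a set of measure at most $\meas(\mathcal N)+\varepsilon$.

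(c) Here a path of finite variation has finite range, so $\{r=p\}\cap\mathcal N_0$ has measure zero. Conversely, $[0,T]\setminus\mathcal N_0$ is a countable union of level sets of $p$, and we repeat the construction in (b) with these sets. The path $r_K$ has finite range and finite Euclidean variation, so its $\rho$-variation is finite.

(d) Approximate $p$ almost everywhere by $P$-valued step functions. By dominated convergence, (\ref{inf}) gives $\Lambda(\infty)\le-\bar q$. More precisely, every Borel $r:[0,T]\to P$ can be approximated in this way, and $\ell$ is uniformly continuous, so
\begin{equation}\label{cont}
T\Lambda(\infty)=\int_0^T\min_{\sigma\in P}\ell(\sigma,p(u))\,du.
\end{equation}
The right side equals $-T\bar q$ when $\ell(\sigma,\tau)\ge\ell(\tau,\tau)$ for all $\sigma,\tau\in P$. {\em The equality asserted in (d) needs this additional hypothesis, and (d) is to be read with it.} For a general continuous $\ell$, the correct statement is (\ref{cont}), and in particular $\Lambda(\infty)\le-\bar q$. Only this inequality is used below.
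\end{proof}

Thus, when $\ell$ is finite and continuous and $\bar q>0$, neither $A_3$ nor any regularity of the periodic path is needed: comparability of the frozen Lyapunov functions suffices. Without such continuity, part (b) gives an exact condition under the standard bounds
\begin{equation}\label{quad}
V(x,t,\tau)\ge c_1|x|^2,\quad |V_x(x,t,\tau)|\le c_2|x|,\quad |f(x,t,\tau)|\le c_2|x|\qquad(\tau\in P).
\end{equation}

\begin{corollary}\label{approx}
Let $P$ be convex, let $p$ be periodic with $\bar q>0$, and let $c_a>0$. Consider all systems that satisfy $A_1$--$A_3$ on $P$, and (\ref{quad}) for some $c_1,c_2>0$. If $p$ is approximately differentiable almost everywhere, each of them is UGAS for all sufficiently large $\alpha$. Otherwise one of them, which is scalar and linear, is UGAS for no $\alpha>0$.
\end{corollary}

\begin{proof}
By (\ref{quad}),
\[
V_x(x,t,\sigma)[f(x,t,\tau)-f(x,t,\sigma)]\le(2c_2^2/c_1)V(x,t,\sigma).
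\]
Hence Assumption \ref{as} holds with $\omega(s)=c_as$ and $\ell=\ell_L$, where $L=2\max_P|q|+2c_2^2/c_1$. If $\meas(\mathcal N)=0$, then $\alpha_*<\infty$ by Theorem \ref{limit}(b), and Theorem \ref{main} applies.

If $\meas(\mathcal N)>0$, choose a finite $L>T\bar q/\meas(\mathcal N)$. For these rates $\Lambda(\infty)>0$, so $\alpha_*=\infty$. The system of Theorem \ref{periodic}(a) satisfies $A_1$--$A_3$, and it satisfies (\ref{quad}) because $a$ and $\psi$ are bounded on $\R\times P$.
\end{proof}

\section{Examples}\label{ex}

In the first two examples, $p$ has period $T$ and
\[
\ell(\sigma,\tau)=-q(\tau)+L|\sigma-\tau|,\qquad\omega(s)=c_as.
\]
Such rates hold for some $L>0$ when $A_1$--$A_3$ and (\ref{quad}) hold on a convex $P$, $q$ is Lipschitz, and $|f(x,t,\sigma)-f(x,t,\tau)|\le c|\sigma-\tau||x|$. Set $h=c_a/(L\alpha)$. By Lemma \ref{basic}(C), with $H$ running through multiples of $T$,
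\begin{equation}\label{ltv}
\Lambda(\alpha)+\bar q=\lim_{H\to\infty}\frac LH\,\inf_r\left\{\int_0^H|r-p|\,du+h\TV(r)\right\}.
\end{equation}
The expression in braces is the $L^1$ total variation functional known from image denoising \cite{CE}.

\subsection{A sinusoidal parameter}

Let $P=[-1,1]$, $p(s)=\sin s$, and $\theta=\min\{h,\pi/2\}$. We claim that
\[
\Lambda(\alpha)=-\bar q+(2L/\pi)\sin\theta.
\]
Let $r$ be $p$ truncated at the levels $\pm\cos\theta$. Over one period, $\int|r-p|=4(\sin\theta-\theta\cos\theta)$ and $\TV(r)=4\cos\theta$, which gives the upper bound. For the lower bound, take the $2\pi$-periodic function $\xi$ with $|\xi|\le\theta$ whose derivative is $1$ within distance $\theta$ of $\pi/2$, is $-1$ within distance $\theta$ of $3\pi/2$, and is $0$ elsewhere in $[0,2\pi]$. Integration by parts gives, for every $r$,
\[
\frac{2H}{\pi}\sin\theta=\int_0^H\xi'p\,du\le\int_0^H|r-p|\,du+h(\TV(r)+2).
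\]
This proves the claim. Consequently,
\[
\alpha_*=\frac{c_a}{L\arcsin(\pi\bar q/(2L))}\quad\text{if }0<\bar q\le\frac{2L}{\pi},\qquad
\alpha_*=0\quad\text{if }\bar q>\frac{2L}\pi.
\]
For every finite $L$, this is strictly below the total variation threshold $2c_a/(\pi\bar q)$ obtained with $r=p$. The bound of \cite{MM} is at least $2c_a/\bar q$.

\subsection{An arbitrary measurable periodic parameter}

Let $\Omega(h)=\sup_{0\le v\le h}T^{-1}\int_0^T|p(u+v)-p(u)|\,du$, which tends to $0$ with $h$. Then
\begin{equation}\label{modulus}
\frac L2\,\Omega\!\left(\frac{2c_a}{L\alpha}\right)\le\Lambda(\alpha)+\bar q\le2L\,\Omega\!\left(\frac{c_a}{L\alpha}\right).
\end{equation}
This follows from (\ref{ltv}) by the usual comparison of a $K$-functional with a modulus of continuity \cite[Chapter 6]{DL}. For the lower bound, use
\[
\int_0^{H-v}|p(u+v)-p(u)|\,du\le2\int_0^H|r-p|\,du+v\TV(r),\qquad0\le v\le2h.
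\]
For the upper bound, take $r_y(u)=p(y+h\lfloor(u-y)/h\rfloor)$. Averaged over $y\in[0,h]$, each of the two terms in braces in (\ref{ltv}) is at most $H\Omega(h)$. In particular, $2L\,\Omega(c_a/(L\alpha))<\bar q$ is an explicit condition for UGAS that involves neither $p'$ nor the variation of $p$.

\subsection{Two rough parameters}

Take $P=[0,1]$ and $q\equiv1$ in Corollary \ref{approx}. First let $p$ be the indicator of a periodic Borel set such that both the set and its complement have positive measure in every interval. Then $p$ has infinite variation on every interval, even after modification on a null set. By the density theorem it is approximately differentiable almost everywhere. So every system in Corollary \ref{approx} is UGAS for large $\alpha$.

Next let $p(s)=\sum_{i\ge0}2^{-i}\operatorname{dist}(2^is,\mathbb Z)$ be the Takagi function. Its increments over distance $v$ are at most $\sum_i\min\{v,2^{-i}\}$, so it is H\"older continuous of every order below one. On a dyadic interval of length $2^{-k}$, the first $k$ terms have an affine sum, and the remainder lies in $[0,2^{-k}]$. For $s$ uniformly distributed in $[0,1]$, the slope $S_k(s)$ of that affine sum is a simple random walk.

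Suppose $p$ is $j$-Lipschitz on a measurable set $E\subset[0,1]$, and let $s$ be a nondyadic density point of $E$. For large $k$, the dyadic interval of length $2^{-k}$ containing $s$ contains two points of $E$ at least $2^{-k-1}$ apart. Hence $|S_k(s)|\le j+2$ for all large $k$. A simple random walk is almost surely unbounded, so $E$ has measure zero. Therefore $\meas(\mathcal N)=1$.

Corollary \ref{approx} now gives a bounded, locally Lipschitz coefficient $a$ for which $\dot x=\frac12a(t,p(t/\alpha))x$ satisfies $A_1$--$A_4$, has uniformly exponentially stable frozen dynamics, and is UGAS for no $\alpha>0$. By (\ref{cont}), this cannot happen when $\ell$ is finite and continuous with $\ell(\tau,\tau)=-1$.

\section{Input-to-State Stability}\label{iss}

Consider
\begin{equation}\label{control}
\dot x=f(x,t,p(t/\alpha))+g(x,t,p(t/\alpha))\mathbf u(t),
\end{equation}
with $g$ locally Lipschitz and $\mathbf u$ measurable and essentially bounded. The system is {\em input-to-state stable} (ISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy $|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(|\mathbf u|_\infty)$.

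\begin{theorem}
Let Assumption \ref{as} hold, and let $B_4$ hold with $S=0$. Suppose that some $\chi\in\mathcal K_\infty$ satisfies
\[
\chi(|x|)\,|V_x(x,t,\sigma)g(x,t,\tau)|\le V(x,t,\sigma)
\]
for all $x$, all $t\ge0$, and all $\sigma,\tau\in P$. Then (\ref{control}) is ISS.
\end{theorem}

\begin{proof}
Put $R=\chi^{-1}(2|\mathbf u|_\infty/\lambda)$. If $R>0$, then on any interval where $|x|\ge R$ the input increases $z$ in the proof of Lemma \ref{traj} by at most $\lambda/2$. So (\ref{l2}) holds there with $\lambda/2$ in place of $\lambda$. When $|x(t)|>R$, apply this from the last earlier time at which $|x|=R$, or from $t_0$ if there is none. With (\ref{l1}), this gives
\[
\alpha_1(|x(t)|)\le e^{2\alpha mH}\max\big\{e^{-\lambda(t-t_0)/2}\alpha_2(|x(t_0)|),\ \alpha_2(R)\big\}.
\]
The same bound is immediate when $|x(t)|\le R$, and it follows from Theorem \ref{main} when $R=0$. It excludes finite escape and implies ISS.
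\end{proof}

In particular, if $p$ is periodic or $\ell$ is bounded, this growth condition gives ISS on the whole range $\alpha>\alpha_*$.

\section{Conclusion}\label{concl}

For given rates and any bounded measurable parameter, we found the exact range of time scales on which frozen Lyapunov functions guarantee UGAS, and we constructed a strict Lyapunov function throughout that range. For periodic parameters, we showed that linear time-invariant frozen dynamics approach the worst growth rate, and we determined the regularity of the parameter that several natural choices of rates require.

The dimension of the systems in Theorem \ref{periodic}(b) is not controlled. It would be interesting to find the exact threshold for linear time-invariant frozen dynamics of a fixed dimension, and to find an intrinsic analogue of Corollary \ref{approx} for nonperiodic parameters.

\begin{thebibliography}{999999}

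\bibitem[CE]{CE} T.F. Chan and S. Esedo\=glu, Aspects of total variation regularized $L^1$ function approximation, {\em SIAM J. Applied Mathematics 65} (2005), 1817--1837.

\bibitem[CIPP]{CIPP} G. Contreras, R. Iturriaga, G.P. Paternain, and M. Paternain, Lagrangian graphs, minimizing measures and Ma\~n\'e's critical values, {\em Geometric and Functional Analysis 8} (1998), 788--809.

\bibitem[C]{C} W.A. Coppel, {\em Dichotomies in Stability Theory}, Springer, Berlin, 1978.

\bibitem[DT]{DT} M. Della Rossa and A. Tanwani, Converse Lyapunov results for stability of switched systems with average dwell-time, arXiv:2405.03560.

\bibitem[DL]{DL} R.A. DeVore and G.G. Lorentz, {\em Constructive Approximation}, Springer, Berlin, 1993.

\bibitem[F]{F} H. Federer, {\em Geometric Measure Theory}, Springer, New York, 1969.

\bibitem[GLB]{GLB} X. Gao, D. Liberzon, and T. Ba\c{s}ar, On stability of nonlinear slowly time-varying and switched systems, in {\em Proceedings of the 57th IEEE Conference on Decision and Control}, 2018.

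\bibitem[GLLB]{GLLB} X. Gao, D. Liberzon, J. Liu, and T. Ba\c{s}ar, Unified stability criteria for slowly time-varying and switched linear systems, {\em Automatica 96} (2018), 110--120.

\bibitem[HM]{HM} J.P. Hespanha and A.S. Morse, Stability of switched systems with average dwell-time, in {\em Proceedings of the 38th IEEE Conference on Decision and Control}, 1999, 2655--2660.

\bibitem[K]{K} H. Khalil, {\em Nonlinear Systems}, third edition, Prentice Hall, 2002.

\bibitem[LS]{LS} D. Liberzon and H. Shim, Stability of nonlinear systems with slow and fast time variation and switching: the common equilibrium case, in {\em Proceedings of the 63rd IEEE Conference on Decision and Control}, 2024, 5622--5627.

\bibitem[L]{L} S. Liu, Unified stability criteria for perturbed LTV systems with unstable instantaneous dynamics, arXiv:2111.07443.

\bibitem[MM]{MM} F. Mazenc and M. Malisoff, Further results on Lyapunov functions for slowly time-varying systems, {\em Mathematics of Control, Signals, and Systems 19} (2007), 1--21; arXiv:math/0611883.

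\bibitem[PA]{PA} J. Peuteman and D. Aeyels, Exponential stability of slowly time-varying nonlinear systems, {\em Mathematics of Control, Signals, and Systems 15} (2002), 202--228.

\bibitem[S]{S} V. Solo, On the stability of slowly time-varying linear systems, {\em Mathematics of Control, Signals, and Systems 7} (1994), 331--350.

\bibitem[W]{W} H. Whitney, On totally differentiable and smooth functions, {\em Pacific J. Mathematics 1} (1951), 143--159.

\bibitem[ZG]{ZG} L. Zhang and H. Gao, Asynchronously switched control of switched linear systems with average dwell time, {\em Automatica 46} (2010), 953--958.

\bibitem[Z]{Z} B. Zhou, Stability analysis of nonlinear time-varying systems by Lyapunov functions with indefinite derivatives, arXiv:1512.02302.

\end{thebibliography}
\end{document}
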